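# Local Dimensionality Reduction: the optimal core radius

Claude

*Autonomous unpublished manuscript*

## Abstract

When only the short distances in a Euclidean data set matter, its dimension can be reduced below the Johnson-Lindenstrauss bound. Let $\Delta_k(x)$ be the radius of the $k$-point neighborhood of $x$. Bartal, Recht and Schulman gave a non-expansive embedding in dimension $O(\epsilon^{-2}\log k)$ with distortion $1+\epsilon$ inside a *core* of radius $\Omega(\epsilon^{3/2}/\log k)\cdot\Delta_k(x)$ around every point.

We enlarge the core to radius $\Omega(\epsilon^{2/3})\cdot\Delta_k(x)$, in the same dimension and with no assumption on the data. In particular, its relative size no longer depends on $k$. We also prove that the exponent $2/3$ is optimal: for large $k$, a core that is larger by a constant factor cannot be achieved in any dimension independent of the number of points. When a single radius serves all neighborhoods, we show that the threshold is $\Theta(\epsilon^{1/2})$ instead.

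The main tool is a family of Johnson-Lindenstrauss maps, one for each point, in which neighboring maps are close in Frobenius norm. We obtain it by minimizing a Perron eigenvalue.

## 1 Introduction

By the Johnson-Lindenstrauss lemma [8], $O(\epsilon^{-2}\log n)$ dimensions suffice to represent $n$ Euclidean points with distortion $1+\epsilon$, and in general this many are needed [10]. Tasks such as clustering, quantization and manifold learning, however, often use only the distances from a point to its $k$ nearest neighbors. For these one would like a dimension that depends on $k$ alone. In this paper we determine how much of each neighborhood can be preserved nearly isometrically under this requirement.

### 1.1 Local Dimension Reduction

Abraham, Bartal and Neiman [1] introduced local embeddings and asked for a local Johnson-Lindenstrauss lemma, which they later obtained for ultrametrics [2]. For general Euclidean sets, Schechtman and Shraibman [17] showed that a non-expansive map preserving entire neighborhoods within $1+\epsilon$ may need dimension $\Omega(\log n)$, even for constant $k$. Jain and Tu [7] recently proved a similar bound for preserving the edges of an arbitrary graph of degree three.

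The closest work to ours is the positive result of Bartal, Recht and Schulman [4]. Their embedding has dimension $O(\epsilon^{-2}\log k)$. It has distortion $1+\epsilon$ for distances up to an $\Omega(\epsilon^{3/2}/\log k)$ fraction of the neighborhood radius, and we call this fraction the *core radius*. To our knowledge it is the best published bound.

We raise the core radius to $\Omega(\epsilon^{2/3})$ in the same dimension. The separation guaranteed for farther neighbors improves as well, from an $\Omega(\epsilon/\log k)$ fraction of the neighborhood radius to an $\Omega(\epsilon^{1/6})$ fraction. Unlike [4], we prove existence only and make no claim about running time.

The construction of [4] cuts the space into random clusters and embeds them independently. Its factor $\log k$ is the price of padding the clusters. We do not cut the space. We first wrap it inside Hilbert space, so that short distances are kept while each point gets a norm smaller than its neighborhood radius. Then every point applies its own linear map into low dimension. We show that these maps can be chosen so that each is accurate near its point and neighboring maps almost coincide.

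Several ingredients come from earlier work. The wrapping refines the randomized Nash device of [4], which builds on Nash [14], Schoenberg [18] and Rahimi and Recht [16]. We let its amplitude vary, smooth the amplitude by the method of Lasry and Lions [11], and follow Nash's idea of tuning the frequencies to cancel a metric error. The linear maps come from a variational argument. Testing second-order optimality in a random direction is familiar from low-rank semidefinite programming [12]. The entropy formula for the Perron eigenvalue is classical [5], and our use of reversible chains was suggested by Ball's Markov type [3]. Extending from a net by Kirszbraun's theorem follows Gottlieb and Krauthgamer [6].

### 1.2 Limits on the Core Radius

We show that core radius $O(\epsilon^{2/3})$ is the most one can obtain for large $k$, even if the dimension may be an arbitrary function of $k$ and $\epsilon$. The exponent reflects the cost of passing between neighborhoods of different sizes. With one scale throughout the space, we prove matching bounds of order $\epsilon^{1/2}$.

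The hard example is a high-dimensional lattice surrounded by points at various distances from it. It was inspired by the work of Nemirovski and Semenov [15] on the limits of smooth approximation in Hilbert space. Concentration of measure, used in the manner of Milman (see [13]), forces a low-dimensional embedding to collapse some copy of the lattice.

### 1.3 Structure of the Paper

Section 2 collects notation and tools. Section 3 proves the embedding theorem (Theorem 1). It presents the wrapping in Section 3.1, the linear maps in Section 3.2, and their combination in Section 3.3. Section 4 treats a single scale (Theorem 2), and Section 5 gives the lower bounds (Theorem 3). Three longer calculations are in the appendices.

## 2 Preliminaries

Throughout, $X\subset\mathbb R^U$ is finite and $2\le k\le |X|$. For $x\in\mathbb R^U$, let $\Delta_k(x)$ be the least radius of a closed ball about $x$ containing $k$ points of $X$. This function is positive and 1-Lipschitz. For any function $\Delta$ we write $\Delta(x,y)=\max\{\Delta(x),\Delta(y)\}$.

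The letters $c,C$ denote positive universal constants that may change between occurrences. Constants in $O(\cdot)$ are also universal. The Frobenius norm is $\|\cdot\|_F$.

We use two classical results.

- **Kirszbraun's theorem [9].** A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.
- **Lasry-Lions regularization [11].** Let $u:\mathbb R^U\to\mathbb R$ be bounded and 1-Lipschitz, and let $t>0$. There is a 1-Lipschitz $C^1$ function within uniform distance $t$ of $u$ whose gradient is $O(1/t)$-Lipschitz.

**Lemma 1 (Smooth Scale).** *For every 1-Lipschitz $\Delta:\mathbb R^U\to(0,\infty)$ there is a $C^1$ function $s$ such that for all $x,y$,*
$$c\Delta(x)\le s(x)\le \tfrac12\Delta(x),\qquad \|\nabla s(x)\|\le1,\qquad \|\nabla s(x)-\nabla s(y)\|\le C\|x-y\|/s(x).$$

*Proof.* For $j\in\mathbb Z$ let $u_j$ be the regularization of $\min\{\Delta,2^{j+1}\}$ with $t=2^j/4$. Fix a smooth $\theta:\mathbb R\to[0,1]$ that is $0$ below $5/4$ and $1$ above $7/4$. Put $s_0=\sum_j2^j\theta(2^{-j}u_j)$.

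The $j$th term is $0$ where $\Delta\le2^j$ and is $2^j$ where $\Delta\ge2^{j+1}$. Hence $\Delta/2\le s_0\le2\Delta$. On the ball of radius $\Delta(x)/2$ about $x$, at most three terms are nonconstant. Each has a gradient that is bounded by $O(1)$ and is $O(1/\Delta(x))$-Lipschitz. Take $s=s_0/C$. For $y$ outside this ball, the last inequality follows from $\|\nabla s\|\le1$. □

**Lemma 2 (Local Extension).** *Let $Y$ be a finite subset of a Hilbert space. Let $(A_p)_{p\in Y}$ be vectors in another Hilbert space, with $\|A_p-A_q\|\le\eta$ whenever $\|p-q\|\le1$. Then there are vectors $B_p$ with $\|B_p-A_p\|\le2\eta$ and*
$$\|B_p-B_q\|\le8\eta\|p-q\|\quad\text{whenever }\|p-q\|\le3/8.\tag{1}$$

*Proof.* Set $B=A$ on a maximal $1/8$-separated subset of $Y$, the *net*. Then (1) holds there. We add the other points one at a time, maintaining (1).

Let $z$ be the next point, and let $p,q$ be earlier points within $3/8$ of $z$. Their nearest net points $p',q'$ satisfy $\|p'-q'\|\le1$. Passing through $p',q'$ gives $\|B_p-B_q\|\le3\eta$, which is at most $8\eta\|p-q\|$ if $\|p-q\|>3/8$. So $B$ is $8\eta$-Lipschitz on the earlier points within $3/8$ of $z$, and Kirszbraun's theorem supplies $B_z$.

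Finally, $\|B_p-A_p\|\le\|B_p-B_{p'}\|+\|A_{p'}-A_p\|\le2\eta$. □

## 3 Local Dimension Reduction

Our main result is the following.

**Theorem 1.** *There are universal constants $c_1,C_1>0$ with the following property. Let $X\subset\mathbb R^U$ be finite, $2\le k\le|X|$, $0<\epsilon\le1$ and $0<\beta\le c_1\epsilon^{1/6}$. Then there is a map $\Phi:X\to\mathbb R^D$, with $D=O(\epsilon^{-2}\log k)$, such that:*

*a. For all $x,y\in X$, $\ \|\Phi(x)-\Phi(y)\|\le\|x-y\|$.*

*b. Whenever $\|x-y\|\le\frac12\Delta_k(x,y)$,*
$$\|\Phi(x)-\Phi(y)\|\ \ge\ \|x-y\|\left(1+\epsilon+\frac{C_1\|x-y\|^2}{\beta^2\Delta_k(x,y)^2}\right)^{-1/2}.$$

*c. For all $x\in X$, $\ \|\Phi(x)\|\le\beta\Delta_k(x)$.*

*In particular, for $\beta=c_1\epsilon^{1/6}$, every pair with $\|x-y\|\le c_1C_1^{-1/2}\epsilon^{2/3}\Delta_k(x,y)$ has distortion at most $1+\epsilon$.*

Up to constants, Theorem 1 of [4] is the case $\beta=\Theta(\epsilon/\log k)$. The dimension is optimal for $\epsilon\ge k^{-0.49}$. To see this, take the hard set of [10] on $k-1$ points and add one very distant point.

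For the rest of this section we write $\Delta=\Delta_k$.

### 3.1 A Nash Device with Varying Amplitude

The device of [4] wraps Gaussian projections onto circles of a fixed radius $R$. This preserves distances up to about $\sqrt\epsilon R$. We need a radius $R(x)\approx\beta\Delta(x)$ that changes from point to point.

A varying radius stretches distances in the direction of $\nabla R$, with relative error about $\beta^2$. We cancel this error by reducing the variance of the projection in that direction. What remains is of order $\beta^6$.

Fix a smooth $\chi\ge0$ supported in $[0,1]$ with $\int\chi^2=1$, and set
$$\alpha_R(u)=e^{-u}\chi(u+\ln R),\qquad \kappa^2=\int e^{-2u}\chi'(u)^2\,du .$$
Let $R(x)=\beta s(x)$, with $s$ from Lemma 1. Let $p_x$ be the density of the Gaussian $\mathcal N(0,\Sigma_x)$, where
$$\Sigma_x=I-\kappa^2\,\nabla R(x)\nabla R(x)^T .$$
Define $\varphi(x)\in L_2(\mathbb R\times\mathbb R^U;\mathbb R^2)$ by
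$$\varphi(x)(u,\omega)=\alpha_{R(x)}(u)\sqrt{p_x(\omega)}\begin{bmatrix}\cos(e^u\langle\omega,x\rangle)\\ \sin(e^u\langle\omega,x\rangle)\end{bmatrix}.$$

**Lemma 3.** *There is a universal $\beta_0\in(0,\frac14]$ such that for $0<\beta\le\beta_0$ and all $x,y\in\mathbb R^U$, with $d=\|x-y\|$:*

*a. $c\beta\Delta(x)\le\|\varphi(x)\|\le\frac12\beta\Delta(x)$.*

*b. $\langle\varphi(x),\varphi(y)\rangle\le\|\varphi(x)\|\,\|\varphi(y)\|\exp\big(-d^2/(\beta\Delta(x,y))^2\big)$.*

*c. $\displaystyle \frac{d^2}{1+C\beta^6+Cd^2/(\beta\Delta(x,y))^2}\le\|\varphi(x)-\varphi(y)\|^2\le(1+C\beta^6)\,d^2 .$*

*This holds for every positive 1-Lipschitz function $\Delta$. If $\Delta$ is constant and $s=\Delta/2$, the terms $C\beta^6$ may be omitted.*

The proof is in Appendix A.

### 3.2 Slowly Varying Johnson-Lindenstrauss Maps

A single Gaussian matrix with $O(\epsilon^{-2}\log k)$ rows works for most neighborhoods, but no single matrix need work for all of them. The next lemma shows that a very small change from each point to its neighbors removes all the exceptions.

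**Lemma 4.** *Consider a finite graph with a loop at every vertex, in which each vertex has at most $k$ neighbors, itself included. For each vertex $x$, let $V_x$ be a nonempty set of at most $k$ unit vectors in a finite-dimensional Euclidean space $E$. Let $D\ge8$ and $\eta=4\sqrt{(1+2\ln k)/D}$. Then there are linear maps $A_x:E\to\mathbb R^D$ such that:*

1. *$\big|\|A_xv\|-1\big|\le\eta$ for all $x$ and all $v\in V_x$.*
2. *$\|A_x-A_y\|_F\le\eta$ for every edge $x\sim y$.*

**Analysis Overview:** We put exponential penalties for both requirements into a matrix indexed by the vertices, and minimize its Perron eigenvalue. At the minimum we move all the maps toward one common Gaussian matrix. On average this reduces every large penalty. The danger is that the random fluctuations at different vertices are correlated. The first-order condition lets us cancel all of them by rescaling the Perron vector.

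*Proof.* We may assume that the graph is connected and that the sets $V_x$ together span $E$. We construct the maps scaled up by $\sqrt D$. Let $\gamma=1/16$, and define
$$\psi(q)=q-D-D\ln(q/D),\qquad h_x(A)=\sum_{v\in V_x}\exp\big(\gamma\,\psi(\|Av\|^2)\big).$$
The function $h_x$ is defined on the open set where $Av\neq0$ for all $v\in V_x$. Since $1-1/z\le\ln z\le2(\sqrt z-1)$,
$$(\sqrt q-\sqrt D)^2\le\psi(q)\le w:=(q-D)^2/q .\tag{2}$$
In particular $h_x\ge1$.

*The drift of the penalties.* Let $\mathcal LF(A)=\operatorname{tr}\nabla^2F(A)-\langle A,\nabla F(A)\rangle$. If $G$ has independent $\mathcal N(0,1)$ entries, then $\mathcal LF(A)$ is the expected second derivative of $F(A\cos t+G\sin t)$ at $t=0$.

For $q=\|Av\|^2$ we have $\mathcal Lq=2(D-q)$ and $\|\nabla q\|_F^2=4q$. Also $D/q\le2+w/D$. Using $D\ge8$ and (2),
$$e^{-\gamma\psi}\mathcal Le^{\gamma\psi}=\gamma\left(-2w+\frac{4D}q+4\gamma w\right)\le\gamma(8-w)\le1-\gamma\psi .$$
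Let $\theta_v=e^{\gamma\psi(\|Av\|^2)}/h_x$. This is a probability distribution on at most $k$ vectors, and $\gamma\psi(\|Av\|^2)=\ln h_x+\ln\theta_v$. Therefore
$$\frac{\mathcal Lh_x}{h_x}\le1-\ln h_x-\sum_v\theta_v\ln\theta_v\le1+\ln k-\ln h_x .\tag{3}$$

*The potential.* For a family $(A_x)$ define
$$Q_{xy}=h_x(A_x)\exp\big(\gamma\|A_x-A_y\|_F^2\big)\ \text{ if }x\sim y,\qquad Q_{xy}=0\ \text{ otherwise.}$$
This matrix is irreducible, so its Perron eigenvalue $\lambda$ is simple and depends smoothly on the family. From $\lambda\ge Q_{xx}$ and $\lambda^2\ge Q_{xy}Q_{yx}$ we get
$$\gamma\psi(\|A_xv\|^2)\le\ln\lambda\quad(v\in V_x),\qquad\gamma\|A_x-A_y\|_F^2\le\ln\lambda\quad(x\sim y).\tag{4}$$
By (2) and (4), it suffices to find a family with $\ln\lambda\le1+2\ln k$.

On a sublevel set of $\lambda$, (4) keeps each $\|A_xv\|$, $v\in V_x$, in a compact subset of $(0,\infty)$. By connectivity it also bounds $\|A_xv\|$ for all $v\in\bigcup_yV_y$, and hence it bounds $A_x$. So sublevel sets are compact, and we fix a family minimizing $\lambda$.

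*First-order condition.* Let $u$ be the positive right eigenvector of $Q$, and put $P_{xy}=Q_{xy}u_y/(\lambda u_x)$. The matrix $P$ is stochastic, and it is reversible with respect to the distribution $\mu_x\propto u_x^2/h_x(A_x)$. The derivative formula for a simple eigenvalue reads
$$d\ln\lambda=\sum_{x,y}\mu_xP_{xy}\,d\ln Q_{xy}.$$
Differentiating in $A_x$ and using reversibility gives
$$\nabla\ln h_x(A_x)=4\gamma\sum_yP_{xy}(A_y-A_x).\tag{5}$$

*Second-order condition.* Fix a matrix $G$ and let $A_x(t)=A_x\cos t+G\sin t$ for small $t$. Let $Q(t)$ and $\lambda(t)$ be the resulting matrix and eigenvalue. Conjugate $Q(t)/\lambda$ by the diagonal matrix with entries $u_xe^{-4\gamma t\langle A_x,G\rangle}$. The result equals $P$ at $t=0$, and its row sums are $S_x(t)=a_x(t)b_x(t)$, where
$$a_x(t)=\frac{h_x(A_x(t))}{h_x(A_x)},\qquad b_x(t)=\sum_yP_{xy}\exp\big(-\gamma\sin^2t\,\|A_x-A_y\|_F^2-4\gamma t\langle A_y-A_x,G\rangle\big).$$
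By (5), $b_x'(0)=-a_x'(0)$. Thus $S_x(0)=1$ and $S_x'(0)=0$ for every $x$.

Let $\mu(t)$ be the left Perron vector of the conjugated matrix, normalized to have sum one. It tends to $\mu$ as $t\to0$. By minimality,
$$1\le\frac{\lambda(t)}\lambda=\sum_x\mu_x(t)S_x(t)=1+\frac{t^2}2\sum_x\mu_xS_x''(0)+o(t^2).$$
So $\sum_x\mu_xS_x''(0)\ge0$ for every $G$. Moreover $S_x''(0)\le a_x''(0)+b_x''(0)$, because the cross term is $-2a_x'(0)^2$.

Now average over Gaussian $G$. We have $\mathbb E\,a_x''(0)=\mathcal Lh_x/h_x$. Since $16\gamma^2-2\gamma=-\gamma$, we also have
$$\mathbb E\,b_x''(0)=-\gamma\sum_yP_{xy}\|A_x-A_y\|_F^2.$$
Together with (3), this yields
$$\sum_{x,y}\mu_xP_{xy}\ln Q_{xy}\le1+\ln k .$$
Substitute $\ln Q_{xy}=\ln\lambda+\ln P_{xy}+\ln u_x-\ln u_y$. The terms in $u$ cancel by stationarity, and each row of $P$ has entropy at most $\ln k$. Hence $\ln\lambda\le1+2\ln k$. □

### 3.3 Assembling the Embedding

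For $x,y\in X$, write $x\sim y$ if $\|x-y\|\le\frac12\Delta(x,y)$.

**Claim 5.** *Every $y\in X$ has at most $k$ neighbors, itself included.*

*Proof.* Let $x$ maximize $\Delta$ among the neighbors of $y$. All the neighbors lie within $\Delta(x)/2$ of $y$. So all of them, except possibly the point $2y-x$, lie in the open ball of radius $\Delta(x)$ about $x$. That ball contains at most $k-1$ points of $X$. □

Let $\varphi$ be the map of Lemma 3 with parameter $\beta$, and let $E$ be the span of $\varphi(X)$. Let $V_x$ consist of the normalizations of $\varphi(x)$ and of the vectors $\varphi(x)-\varphi(y)$ for $y\sim x$, $y\ne x$. Apply Lemma 4 with $D=O(\epsilon^{-2}\log k)$, chosen so that $\eta$ is at most a small constant times $\epsilon$.

The resulting maps $A_x$ may differ by $\eta$ even at extremely close points, so we first make them Lipschitz. Let $\varphi_0$ be the map of Lemma 3 with parameter $\beta_0$, and put $\zeta=\varphi_0/\|\varphi_0\|$. Parts (a) and (c) of that lemma give
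$$\|\zeta(x)-\zeta(y)\|\le\frac{2\|\varphi_0(x)-\varphi_0(y)\|}{\max\{\|\varphi_0(x)\|,\|\varphi_0(y)\|\}}\le\frac{C\|x-y\|}{\Delta(x,y)}.$$
By part (b), $\zeta$ is injective, and $\|\zeta(x)-\zeta(y)\|\le1$ implies $x\sim y$.

We may therefore apply Lemma 2 to $\zeta(X)$, with the Frobenius norm on the maps. This gives maps $B_x$ with $\|B_x-A_x\|_F\le2\eta$. For $x\sim y$, use (1) if $\|\zeta(x)-\zeta(y)\|\le3/8$, and use $\|B_x-B_y\|_F\le5\eta$ otherwise. In both cases
$$\|B_x-B_y\|_F\le C\eta\,\|x-y\|/\Delta(x,y).\tag{6}$$
The embedding is
$$\Phi_0(x)=B_x\varphi(x),\qquad\Phi=\Phi_0/(1+\epsilon/8).$$

**Embedding Analysis.** For $v\in V_x$ we have $\big|\|B_xv\|-1\big|\le3\eta$. Hence $\|\Phi_0(x)\|\le(1+3\eta)\|\varphi(x)\|\le\beta\Delta(x)$, which gives property (c).

If $x\not\sim y$, it follows that $\|\Phi(x)-\Phi(y)\|\le2\beta\Delta(x,y)\le\|x-y\|$. This is property (a) for such pairs.

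If $x\sim y$, write
$$\Phi_0(x)-\Phi_0(y)=B_x(\varphi(x)-\varphi(y))+(B_x-B_y)\varphi(y).$$
The first term has norm $(1\pm3\eta)\|\varphi(x)-\varphi(y)\|$. By (6) and Lemma 3(a), the second has norm at most $C\eta\beta\|x-y\|$. Since $\|x-y\|\le\frac12\Delta(x,y)$, Lemma 3(c) gives $\|\varphi(x)-\varphi(y)\|\ge c\beta\|x-y\|$. Consequently
$$\|\Phi_0(x)-\Phi_0(y)\|=(1+O(\eta))\,\|\varphi(x)-\varphi(y)\|.$$
Both $\eta$ and $\beta^6$ are at most a sufficiently small constant times $\epsilon$. Properties (a) and (b) now follow from Lemma 3(c), and Theorem 1 is proved. □

## 4 Dimension Reduction at a Single Scale

A single-scale embedding, such as the one behind the snowflake theorem of [4], uses the same radius everywhere. In this setting the core can be made larger.

**Theorem 2.** *Let $\Delta$ be a number with $0<\Delta\le\min_{x\in X}\Delta_k(x)$. Then Theorem 1 holds with $\Delta$ in place of $\Delta_k$ for every $0<\beta\le\beta_0$. In particular, there is a non-expansive embedding in dimension $O(\epsilon^{-2}\log k)$ with distortion $1+\epsilon$ on all distances up to $c\sqrt\epsilon\,\Delta$.*

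*Proof.* Section 3.3 used only that $\Delta$ is positive, 1-Lipschitz, and at most $\Delta_k$ on $X$. Beyond ensuring $\beta\le\beta_0$, the restriction $\beta\le c_1\epsilon^{1/6}$ served only to bound the terms $C\beta^6$ in Lemma 3. These are absent for constant $\Delta$. □

## 5 Optimality of the Core Radius

Say that $\Phi$ *preserves* a pair $x,y$ if $\|\Phi(x)-\Phi(y)\|\ge\|x-y\|/(1+\epsilon)$.

**Theorem 3.** *There are universal constants $C_2,\epsilon_0>0$ such that for every $0<\epsilon\le\epsilon_0$ there is $k_0=\exp(\epsilon^{-O(1)})$ with the following property. For every $k\ge k_0$ and every dimension $D$:*

*a. Some finite Euclidean set has no non-expansive map into $\mathbb R^D$ preserving all pairs with $\|x-y\|\le C_2\epsilon^{2/3}\Delta_k(x,y)$.*

*b. Some finite Euclidean set $X$ has no non-expansive map into $\mathbb R^D$ preserving all pairs with $\|x-y\|\le C_2\epsilon^{1/2}\min_{z\in X}\Delta_k(z)$.*

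Thus the radii in Theorems 1 and 2 are optimal up to a constant factor for all $k\ge k_0$. We do not claim that they are optimal when $k$ is small in terms of $1/\epsilon$.

The proof has two parts. We first show that a map which collapses a certain lattice cannot preserve long segments near it. We then build a set on which every low-dimensional map collapses some copy of the lattice.

Assume $\epsilon\le1/16$. Let $\tau_0$ be the largest power of two not exceeding $\epsilon$. Put $\delta=1/\lceil\epsilon^{-3}\rceil$ and $N=\delta^{-2}$. In the flat torus $\mathbb T^N=(\mathbb R/\mathbb Z)^N$, consider the lattice $Z=(\delta\mathbb Z/\mathbb Z)^N$ and the sets
$$W_\tau=\{z+\tau\delta\sigma:\ z\in Z,\ \sigma\in\{\pm1\}^N\},\qquad0\le\tau\le\tfrac14.$$
Each point of $W_\tau$ is at distance $\tau$ from $Z$.

For $f:\mathbb T^N\to\mathbb R^D$, put $f_\tau(z,\sigma)=f(z+\tau\delta\sigma)$. Let $\|f_\tau\|$ be its $L_2$ norm under the uniform distribution. Call $f$ *$\rho$-taut at level $\tau$* if
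$$\|f(x+ae_i)-f(x)\|\ge(1-4\epsilon)a$$
for all $x\in W_\tau$, all $i\le N$, and all multiples $a$ of $\delta$ in $(0,\rho\tau]$.

**Lemma 6.** *Let $f:\mathbb T^N\to\mathbb R^D$ be 1-Lipschitz and let $\epsilon\le\rho\le1$.*

1. *If $f$ is $\rho$-taut at a level $\tau\in[\tau_0,\frac14]$, then $\|f_\tau\|\ge c\rho\tau/\sqrt\epsilon$.*
2. *If $\rho\le\sqrt\epsilon$ and $f$ is $\rho$-taut at every level in $[\tau_0,\frac14]$, then $\|f_{1/4}\|\le\|f_0\|+C\sqrt{\epsilon/\rho}$.*

**Lemma 7.** *Let $T\subset(0,\frac14]$ be finite and nonempty, $W=\bigcup_{\tau\in T}W_\tau$, $k>|W|$ and $D\ge1$. There is a finite Euclidean set $X$, with $|X|\ge k$ and $\Delta_k\ge(\min T)/\pi$ on $X$, that has the following property. For every non-expansive $\Phi:X\to\mathbb R^D$ there are a map $\iota:W\to X$ and a 1-Lipschitz $f:\mathbb T^N\to\mathbb R^D$ such that:*

1. *$f-\Phi\circ\iota$ is constant on $W$, and $\|f_0\|\le\epsilon^2$.*
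2. *For $\tau\in T$, $x\in W_\tau$, $i\le N$ and multiples $a$ of $\delta$ in $[0,\frac12]$,*
$$\Delta_k(\iota(x))\ge\tau/\pi,\qquad\|\iota(x+ae_i)-\iota(x)\|=\sin(\pi a)/\pi.$$

These lemmas are proved in Appendices B and C.

*Proof of Theorem 3.* Let $K$ be a large constant, let $C_2=\pi K$, and take $\epsilon_0$ small in terms of $K$.

For (a), let $\rho=K\epsilon^{2/3}$, so that $\epsilon\le\rho\le\sqrt\epsilon$. Let $T$ be a grid in $[\tau_0,\frac14]$ that includes the endpoints, has gaps at most $\epsilon\delta$, and has $O(1/(\epsilon\delta))$ points. Let $k_0=|W|+1$, and take $X$ from Lemma 7. Suppose the stated map $\Phi$ exists, and let $\iota,f$ be as in that lemma.

If $\tau\in T$, $x\in W_\tau$ and $a\in(0,\rho\tau]$ is a multiple of $\delta$, then $\Phi$ preserves the pair $\iota(x),\iota(x+ae_i)$. Since $2a^2\le\epsilon$,
$$\|f(x+ae_i)-f(x)\|\ge(1-\epsilon)(1-2a^2)a\ge(1-2\epsilon)a.\tag{7}$$
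Rounding any other level up to $T$ moves each endpoint by at most $\epsilon\delta\le\epsilon a$. So $f$ is $\rho$-taut at every level in $[\tau_0,\frac14]$. Lemma 6 now gives
$$cK\epsilon^{1/6}\le\|f_{1/4}\|\le\epsilon^2+CK^{-1/2}\epsilon^{1/6},$$
which is false for large $K$.

For (b), take $T=\{\tau_0\}$ and $\rho=K\sqrt\epsilon\le1$. Now $a\le\tau_0\le\epsilon$, so (7) again holds and $f$ is $\rho$-taut at level $\tau_0$. Then $cK\tau_0\le\|f_{\tau_0}\|\le\|f_0\|+\tau_0\le2\tau_0$, which is also false for large $K$. □

## A Analysis of the Nash Device

We prove Lemma 3. Since $\|\nabla R\|\le\beta$, taking $\beta_0$ small ensures $\frac12I\preceq\Sigma_x\preceq I$. On the support of $\alpha_R$ we have $1/R\le e^u\le e/R$. The substitution $v=u+\ln R$ gives
$$R/e\le\|\alpha_R\|\le R,\qquad\|\partial_R\alpha_R\|=\kappa,\qquad\|\partial_R^2\alpha_R\|=O(1/R).\tag{8}$$
Write $\alpha_x=\alpha_{R(x)}$. Since $\|\varphi(x)\|=\|\alpha_x\|$, part (a) follows.

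The function $\sqrt{p_xp_y}$ is $b$ times the density of $\mathcal N(0,\Sigma)$, where
$$\Sigma^{-1}=\tfrac12(\Sigma_x^{-1}+\Sigma_y^{-1}),\qquad b=\prod_i\left(\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\right)^{1/2}.$$
Here $\lambda_i\in[\frac12,2]$ are the eigenvalues of $\Sigma_x^{-1/2}\Sigma_y\Sigma_x^{-1/2}$. Each factor of $b$ lies between $1-C(\lambda_i-1)^2$ and $1$. We therefore have $\frac12I\preceq\Sigma\preceq I$ and
$$0\le1-b\le C\|\Sigma_x-\Sigma_y\|_F^2,\qquad\|\Sigma-\Sigma_x\|_F\le C\|\Sigma_x-\Sigma_y\|_F.\tag{9}$$

Put $g=(x-y)^T\Sigma(x-y)$, so that $g\ge d^2/2$. The Gaussian characteristic function gives
$$\langle\varphi(x),\varphi(y)\rangle=b\int\alpha_x\alpha_y\exp(-e^{2u}g/2)\,du .$$
On the support of $\alpha_x$ we have $e^{2u}g/2\ge d^2/(2R(x))^2$, and $2R(x)\le\beta\Delta(x,y)$. Part (b) follows by Cauchy-Schwarz.

For part (c), expand
$$\|\varphi(x)-\varphi(y)\|^2=\|\alpha_x-\alpha_y\|^2+2(1-b)\langle\alpha_x,\alpha_y\rangle+2b\int\alpha_x\alpha_y\big(1-e^{-e^{2u}g/2}\big)du .$$
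Suppose first that $d\le R(x)$, and put $t=d/s(x)\le\beta$. Lemma 1 gives
$$\frac{R(y)}{R(x)}=1+O(t),\qquad R(x)-R(y)=\langle\nabla R(x),x-y\rangle+O(\beta td),\qquad\|\Sigma_x-\Sigma_y\|_F=O(\beta^2t).$$
Let $\ell=\kappa\langle\nabla R(x),x-y\rangle$, so $\ell=O(\beta d)$. We estimate the three terms in turn.

- By (8), $\|\alpha_x-\alpha_y\|=\kappa|R(x)-R(y)|(1+O(t))$. So the first term is $\ell^2+O(\beta^2td^2)$.
- By (9), the second term is $O(\beta^4t^2R(x)^2)=O(\beta^6d^2)$.
- In the third term, $2(1-e^{-e^{2u}g/2})=e^{2u}g\,(1+O(t^2/\beta^2))$ on the support of $\alpha_x$. Also $b=1-O(t^2)$, and
$$\int\alpha_x\alpha_ye^{2u}du=1-\tfrac12\|\chi(\cdot+\ln R(x))-\chi(\cdot+\ln R(y))\|^2=1-O(t^2).$$
So the third term is $g(1+O(t^2/\beta^2))$. By (9), $g=d^2-\ell^2+O(\beta^2td^2)$.

The terms $\ell^2$ cancel. Since $2\beta^2t\le\beta^6+t^2/\beta^2$ and $t/\beta=d/R(x)$, we obtain
$$\|\varphi(x)-\varphi(y)\|^2=d^2\Big(1+O\big(\beta^6+d^2/R(x)^2\big)\Big)\qquad\text{for }d\le R(x).\tag{10}$$
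If $s$ is constant, the first two terms vanish and $g=d^2$, so (10) holds without $\beta^6$.

The upper bound in (c) follows by dividing the segment from $x$ to $y$ into arbitrarily short pieces and applying (10) to each.

For the lower bound, assume $\Delta(x)=\Delta(x,y)$. Choose $\beta_0$ and a constant $c'\le1$ so that the error term in (10) is at most $\frac12$ when $d\le c'R(x)$. For such $d$, (10) gives the claim. For $d>c'R(x)$, the exponential in (b) is at most $1-c$. Then
$$\|\varphi(x)-\varphi(y)\|^2\ge c\|\varphi(x)\|^2\ge c(\beta\Delta(x,y))^2,$$
which again gives the claim. □

## B Analysis of Taut Maps

We prove Lemma 6. Fix $t\in[\tau_0,\frac14]$ and a multiple $r$ of $\delta$ in $[\rho t/8,\rho t/4]$. One exists because $\delta\le\epsilon^3\le\rho t/8$. On functions $F(z,\sigma)$ define
$$\partial_iF(z,\sigma)=\frac{F(z+re_i,\sigma)-F(z-re_i,\sigma)}{2r},\qquad L=-\frac1N\sum_i\partial_i^2,\qquad\Omega=\delta\sum_i\sigma_i\partial_i .$$
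These operators commute. The $\partial_i$ and $\Omega$ are skew-adjoint, and $L$ is positive semidefinite.

Suppose $f$ is $\rho$-taut at a level $\tau\ge t$. Pointwise, $\partial_if_\tau$ has length between $1-4\epsilon$ and $1$. The average of its values at $z\pm re_i$ is a difference quotient over length $4r\le\rho\tau$, so it also has length at least $1-4\epsilon$. By the parallelogram law, $\partial_i^2f_\tau$ has length at most $\mu:=3\sqrt\epsilon/r$ pointwise. Hence
$$1-8\epsilon\le\langle f_\tau,Lf_\tau\rangle\le1,\qquad\|Lf_\tau\|\le\mu.\tag{11}$$
Taking $t=\tau$ gives $\|f_\tau\|\ge1/(2\mu)$, which proves part 1.

For part 2 we show that for $\tau_0\le t\le\frac18$,
$$\|f_{2t}\|\le\|f_t\|+C\sqrt{t\epsilon/\rho}.\tag{12}$$
Part 2 follows by summing over $t=\tau_0,2\tau_0,\dots,\frac18$ and using $\|f_{\tau_0}\|\le\|f_0\|+\epsilon$.

For $\tau\in[t,2t]$ define
$$p=e^{-\tau\Omega}f_\tau,\qquad P=\mathbb E_\sigma p,\qquad q=p-P.$$
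The operator $e^{-\tau\Omega}$ is an isometry. It removes the part of the displacement $\tau\delta\sigma$ that is predicted by long differences along the lattice.

**The remainder $q$ is small.** Fix $i$ and the signs $\sigma_j$ for $j\ne i$. Let $f^\pm$ and $p^\pm$ be the functions of $z$ obtained from $f_\tau$ and $p$ by setting $\sigma_i=\pm1$.

Fix $z_0\in Z$, and let $g(a)=f(z_0+\tau\delta\sigma+ae_i)$ with $\sigma_i=-1$. Let $v$ be the mean of $g'$ on $[-2r,2r]$. Since $\|g'\|\le1$ and $\|v\|\ge1-4\epsilon$,
$$\int_{-2r}^{2r}\|g'-v\|^2\le32\epsilon r .$$
Let $a$ range over the multiples of $\delta$ in $[-r,r)$, and put $z=z_0+ae_i$.

- The vector $\partial_if^-(z)$ is the mean of $g'$ on $[a-r,a+r]$. So it is within $4\sqrt\epsilon$ of $v$.
- The vector $(f^+(z)-f^-(z))/(2\tau\delta)$ is the mean of $g'$ on $[a,a+2\tau\delta]$. These intervals are disjoint and have total length $4\tau r$. So the mean square distance of these vectors from $v$ is at most $8\epsilon/\tau$.

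Averaging over $z_0$ gives $\|f^+-f^--2\tau\delta\,\partial_if^-\|\le C\delta\sqrt{\epsilon t}$. By Taylor's formula and $\delta\le r$,
$$\|p^+-p^-\|=\|f^+-e^{2\tau\delta\partial_i}f^-\|\le C\delta\sqrt{\epsilon t}+2\tau^2\delta^2\mu\le C\delta\sqrt{\epsilon t}.$$
The Poincaré inequality on $\{\pm1\}^N$ says that $\|q\|^2\le\frac14\sum_i\mathbb E\|p^+-p^-\|^2$. As $N\delta^2=1$, we obtain
$$\|q\|\le\nu:=C\sqrt{\epsilon t}.\tag{13}$$

**The mean $P$ moves slowly.** On each character of the group $Z$, the operator $\Omega$ acts as $\sqrt{-1}\sum_j\sigma_jc_j$ for some real numbers $c_j$, and $L$ acts as $\sum_jc_j^2$. Put $b=\mathbb E_\sigma\Omega q$. The second and fourth moments of a Rademacher sum, together with Cauchy-Schwarz, give
$$\|\Omega P\|^2=\langle P,LP\rangle,\qquad\|\Omega^2P\|\le\sqrt3\,\|LP\|,\qquad\|b\|^2\le\langle q,Lq\rangle .$$
The operator $L$ commutes with $e^{-\tau\Omega}$ and with $\mathbb E_\sigma$. Hence $\|LP\|,\|Lq\|\le\mu$ and $\langle P,LP\rangle+\langle q,Lq\rangle=\langle f_\tau,Lf_\tau\rangle$. Using (11) and (13),
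$$\|b\|^2\le\mu\nu,\qquad1-8\epsilon-\mu\nu\le\|\Omega P\|^2\le1,\qquad|\langle b,P\rangle|=|\langle q,\Omega P\rangle|\le\nu.\tag{14}$$

All these functions are Lipschitz in $\tau$, and a prime now denotes $d/d\tau$. Since $\|\delta\sigma\|=1$, we have $\|p'+\Omega p\|=\|f_\tau'\|\le1$ almost everywhere. Therefore
$$\begin{aligned}
1&\ge\|P'+\Omega P\|^2+2\langle q'+\Omega q,\ P'+\Omega P\rangle\\
&=\|P'\|^2+\|\Omega P\|^2+4\langle b,P'\rangle-2\langle b,P\rangle'-2\langle q,\Omega^2P\rangle .
\end{aligned}$$
Here we used $\langle P',\Omega P\rangle=\langle q',P'\rangle=0$ and $\langle q',\Omega P\rangle=-\langle b',P\rangle$.

Now $4|\langle b,P'\rangle|\le\frac12\|P'\|^2+8\|b\|^2$ and $|\langle q,\Omega^2P\rangle|\le\sqrt3\mu\nu$. So (14) yields
$$\tfrac12\|P'\|^2\le8\epsilon+13\mu\nu+2\langle b,P\rangle'.$$
Integrate over $[t,2t]$, bound the boundary terms by (14), and apply Cauchy-Schwarz:
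$$\|P(2t)-P(t)\|^2\le C\big(t^2\epsilon+t^2\mu\nu+t\nu\big)\le Ct\epsilon/\rho .$$
The last step uses $\mu\nu=O(\epsilon/(\rho\sqrt t))$ and $\rho\le\sqrt\epsilon$. Finally, $\|f_{2t}\|\le\|P(2t)\|+\nu$ and $\|P(t)\|\le\|f_t\|$. This proves (12). □

## C Collapsing a Copy of the Lattice

We prove Lemma 7. Let $M$ be large in terms of $\epsilon,T,k$ and $D$. Give $\mathbb T^{N\times M}$ the metric
$$\operatorname{dist}(u,v)^2=\frac1M\sum_{i,j}|u_{ij}-v_{ij}|^2,$$
where $|\cdot|$ is distance on the circle. Let $J$ send each coordinate onto a planar circle of radius $1/(2\pi\sqrt M)$. Then
$$\tfrac2\pi\operatorname{dist}(u,v)\le\|J(u)-J(v)\|\le\operatorname{dist}(u,v).$$

Let $H=Z^M$. For each $h\in H$, independently choose uniform signs $g^h\in\{\pm1\}^{N\times M}$. Define an isometric copy of $\mathbb T^N$ by
$$\iota_h(x)_{ij}=h_{ij}+g^h_{ij}x_i .$$
This map sends $Z$ into $H$, and it sends $W_\tau$ into $H_\tau=H+\tau\delta\{\pm1\}^{N\times M}$.

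**Most copies are isolated.** Call $h$ *crowded* if $\operatorname{dist}(\iota_h(x),\iota_{h'}(y))<\tau/2$ for some $h'\ne h$, some $\tau,\tau'\in T$, and some $x\in W_\tau$, $y\in W_{\tau'}$.

Fix $h,g^h,x,y$, and let $u=\iota_h(x)$. A point $v\in H_{\tau'}$ within distance $\tau/2$ of $u$ satisfies
$$\sum_{i,j}|u_{ij}-v_{ij}|^2/(\tau\delta)^2\le NM/4.$$
Consider the possible values of $v_{ij}$. Two of them have the same nearest lattice point as $u_{ij}$, and one of these two is at distance at least $\tau\delta$ from $u_{ij}$. For each $n\ge1$, at most four have their nearest lattice point $n$ steps away. These are at distance at least $(n-\frac12)\delta\ge2n\tau\delta$. So the number of such points $v$ is at most
$$e^{NM/4}\Big(1+e^{-1}+4\sum_{n\ge1}e^{-4n^2}\Big)^{NM}\le1.9^{NM}.$$

The equation $\iota_{h'}(y)=v$ determines the required signs, by comparing offsets from the lattice, and it then determines $h'$. It therefore holds for some $h'\ne h$ with probability at most $2^{-NM}$. Thus $h$ is crowded with probability at most $|W|^2\,0.95^{NM}$.

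**The copies cover $H$ evenly.** For $z\in Z$ and $w\in H$, let $n_z(w)$ count the $h$ with $\iota_h(z)=w$. This is a sum of independent indicators with total mean one, so $\mathbb E\,n_z(w)^2\le2$. By Markov's inequality, for large $M$ we can fix the signs so that both of the following hold:

- at most half of the elements of $H$ are crowded;
- the average of $n_z(w)^2$ over $z$ and $w$ is at most $4$.

Let $X$ be the union of the sets $J\iota_h(W)$ over uncrowded $h$. These sets are disjoint, so $|X|\ge k$ for large $M$. For uncrowded $h$ and $x\in W_\tau$, the open ball of radius $\tau/\pi$ about $J\iota_h(x)$ meets only that copy. It thus contains at most $|W|<k$ points, and $\Delta_k(J\iota_h(x))\ge\tau/\pi$. The chord length in part 2 follows from the definition of $J$. So part 2 holds for $\iota=J\iota_h$ with any uncrowded $h$.

**Some copy is collapsed.** Let $\Phi:X\to\mathbb R^D$ be non-expansive. Extend it to the whole Euclidean space by Kirszbraun's theorem, and put $F=\Phi\circ J$. This map is 1-Lipschitz.

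Two points of $H$ that differ in $\ell$ of their $M$ columns have squared distance at most $\ell N/M$. Let $S\subseteq H$ have density at least $\frac12$, and consider the number of columns of a uniform point of $H$ that must be changed to reach $S$. Changing one column alters this number by at most one, so its variance is at most $M$ by the Efron-Stein inequality. It vanishes with probability at least $\frac12$, so its mean is at most $\sqrt{2M}$.

Let $m\in\mathbb R^D$ be a coordinatewise median of $F$ on $H$. Apply the last bound to the sets where a given coordinate of $F$ is at most, or at least, its median. Summing over coordinates gives
$$\mathbb E_{w\in H}\|F(w)-m\|^2\le3DN/\sqrt M .$$
By Cauchy-Schwarz,
$$\mathbb E_{h,z}\|F(\iota_h(z))-m\|=\mathbb E_{z,w}\big[n_z(w)\|F(w)-m\|\big]\le2\sqrt{3DN}\,M^{-1/4}.$$
Hence some uncrowded $h$ satisfies
$$\max_{z\in Z}\|F(\iota_h(z))-m\|\le4|Z|\sqrt{3DN}\,M^{-1/4},$$
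which is at most $\epsilon^2$ for large $M$. Taking $\iota=J\iota_h$ and $f=F\circ\iota_h-m$ proves part 1. □
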